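# Stochastic target games with observed prices: the generators do not determine the value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partial hedging under Knightian uncertainty for an investor who sees the price trajectory but not the control of the adverse player. We construct one-asset models, driven by a planar Brownian motion, that have smooth bounded coefficients, nondegenerate volatility and identical controlled generators, but different prices. Hence no dynamic programming equation built from the generators can characterize the price in general. For one asset, a linear loss function and smooth bounded claims, we show that the expected equation does hold under a Yamada–Watanabe condition on the controls that conceal the drift. This condition is sharp among regular moduli of continuity. It holds for analytic coefficients on a semianalytic control set.

## 1. Introduction

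An investor holds $u\in[-1,1]$ shares of an asset whose coefficients are selected by an adverse player through a control $\nu$ adapted to a Brownian motion $W$. The asset $X$ and the wealth $Y$ follow
$$
dX=\mu(X,\nu)\,dr+\sigma(X,\nu)^\top dW,\qquad dY=u\,dX. \tag{1.1}
$$
Given a claim $g$ and a loss function $\Psi$, she looks for the smallest initial capital $\gamma(t,x,p)$ from which she can guarantee
$$
\mathbb E\big[\Psi\big(Y(T)-g(X(T))\big)\,\big|\,\mathcal F_t\big]\ge p\quad\text{a.s. for all }\nu. \tag{1.2}
$$
Bouchard, Moreau and Nutz [2, Theorem 3.8] derive a dynamic programming equation for $\gamma$ when the investor has access to $W$ and $\nu$. After their Theorem 4.1, they propose the case where she sees only the trajectory of the asset, which reveals the volatility but not necessarily the drift.

It is easy to guess how the equation should change. The adverse player announces the variance $a=|\sigma|^2$, the investor chooses her position, and the adverse player then picks a drift compatible with $a$. The resulting Hamiltonian, like those of [2], is determined by the controlled generators.

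Our purpose is to show that no such extension holds in the generality of [2], and to locate the obstruction. In Theorem 4.1 we construct smooth models indexed by $\kappa\in[0,1]$. They share the drift $\mu(x,v)$ and the variance $a(x,v)\geq1$, and differ only by a rotation of the vector $\sigma(x,v)\in\mathbb R^2$ through an angle of at most $\kappa$. For $g=0$ and $\Psi(y)=y$, the prices are
$$
\gamma(t,x,p)=p\quad\text{if }\kappa=0,\qquad \gamma(t,x,p)=p-(T-t)\quad\text{if }\kappa>0.
$$
In the first case observing the asset is worth nothing; in the second it is worth as much as observing $\nu$. A gap persists for every concave, strictly increasing $C^1$ loss function of polynomial growth.

The mechanism is as follows. The adverse player conceals the drift only at times when his control lies on the graph of a rough function of $X$. If $\kappa>0$, the vector $\sigma$ then has to follow this function. Theorem 2.1 shows that, in a Brownian filtration, this can happen only on a null set of times. Conversely, Theorem 3.2 shows that the guessed equation is correct, for linear $\Psi$ and smooth bounded $g$, if the drift can be concealed along volatilities satisfying the Yamada–Watanabe condition. In our family of examples this condition is also necessary. We make no claim about the abstract geometric dynamic programming principle of [2].

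The closest positive result is due to Sîrbu [10]. For state-feedback strategies that change finitely often, he proves that the value solves the lower Isaacs equation and does not depend on the filtration of the adverse player. Such strategies cannot track the current volatility. Both conclusions fail in our example once all measurable feedback strategies are admitted. Buckdahn's example (see [8, Example 2.1]) also departs from the Isaacs equation with smooth data, for a different reason: both players observe the noise instead of the state.

Barlow [1] constructed equations $dX=s(X)\,dW$ with continuous positive $s$ and no strong solution. Equations of this kind have been used to show that optimal strong controls or saddle points may not exist; see [8, Examples 2.7 and 2.8] and, for related equations, [3]. To change a value when all data are smooth, we need more than Barlow's theorem: the identity between the volatility and $s(X)$ must fail at almost every time, whatever the process does at the remaining times. Our proof uses the coupling of two nearly identical Brownian motions from Tsirelson [11] and a local time estimate in the manner of Le Gall [7].

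Section 2 establishes the obstruction. Section 3 sets up the game and derives the equation in the regular case. Section 4 contains the example.

## 2. Rough volatilities in a Brownian filtration

### 2.1. Statement

Fix $T>0$ and $d\ge1$. Let $W$ be the coordinate process on the $d$-dimensional Wiener space $(\Omega,\mathcal F,\mathbb P)$, and let $\mathbb F=(\mathcal F_r)_{r\le T}$ be its augmented filtration. The constant $C$ may change from line to line.

We call $\rho:(0,\infty)\to(0,\infty)$ a *regular modulus* if, for some $\eta\in(0,1/2]$, the function $h^{-\eta}\rho(h)$ is nondecreasing and $h^{\eta-1}\rho(h)$ is nonincreasing. We write $\rho_k:=\rho(2^{-k})$ and normalize $\rho$ so that $\sum_{k\ge0}\rho_k\le1$. Examples are multiples of $h^\theta$ with $0<\theta<1$, and of $h^{1/2}\log^s(c+1/h)$ with $s>0$ and $c$ large. The Yamada–Watanabe condition is
$$
\int_0^1\rho(h)^{-2}\,dh=\infty. \tag{YW}
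$$
In these examples it means $\theta\ge1/2$ and $s\le1/2$, respectively.

We associate with $\rho$ the $2\pi$-periodic function
$$
\beta(x):=\sum_{k\ge0}\rho_k\cos(2^kx)\in[-1,1].
$$
It satisfies
$$
|\beta(x)-\beta(x')|\le C\rho(|x-x'|),\qquad x\ne x'. \tag{2.1}
$$
Indeed, with $h=|x-x'|$, the $k$th term changes by at most $2\rho(h)(2^kh)^{-\eta}$ if $2^kh\ge1$, and by at most $\rho(h)(2^kh)^{\eta}$ otherwise.

**Theorem 2.1.** *Let $\rho$ be a regular modulus violating* (YW), *and let $F:\mathbb R^d\to\mathbb R$ be Lipschitz. Let $b$ and $\sigma$ be bounded $\mathbb F$-progressive processes with values in $\mathbb R$ and $\mathbb R^d$, with $|\sigma|$ bounded away from zero. For $(t,x)\in[0,T]\times\mathbb R$, set $X=x+\int_t^\cdot b\,dr+\int_t^\cdot\sigma^\top dW$. Then*
$$
A:=\{(r,\omega)\in[t,T]\times\Omega:\ F(\sigma_r)=\beta(X_r)\}
$$
*is a $dr\otimes\mathbb P$-nullset.*

**Remark 2.2.** With $F(z)=|z|-2$, the theorem shows that no $\mathbb F$-martingale with bounded volatility satisfies $d\langle X\rangle=(2+\beta(X))^2dr$. If (YW) holds, then $dX=(2+\beta(X))\,dW^1$ has a strong solution by (2.1) and [13], so the hypothesis on $\rho$ is necessary.

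We shall use the following standard estimate. If $S$ is a real Itô process on $[t,T]$ with bounded coefficients, then
$$
\mathbb E\int_t^T f(S_r)\,d\langle S\rangle_r\le C\int_{\mathbb R}f(y)\,dy\qquad\text{for all Borel }f\ge0, \tag{2.2}
$$
where $C$ depends only on $T$ and the bounds. This follows from the occupation times formula, because Tanaka's formula bounds the expected local times uniformly in the level; see [9, Chapter VI].

### 2.2. Proof of Theorem 2.1

On $(\Omega\times\Omega,\mathbb P\otimes\mathbb P)$, with coordinates $(W,\tilde W)$, set
$$
W^\varepsilon:=\cos(\varepsilon)\,W+\sin(\varepsilon)\,\tilde W,\qquad 0<\varepsilon<\pi/3.
$$
Both $W$ and $W^\varepsilon$ are Brownian motions in the joint filtration. For a process or set depending on $W$, a prime denotes the same object evaluated at $W^\varepsilon$. Let $\lambda:=dr\otimes\mathbb P\otimes\mathbb P$ on $[t,T]\times\Omega\times\Omega$. Unless stated otherwise, limits are taken as $\varepsilon\to0$, and constants do not depend on $\varepsilon$.

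For every $H\in L^2(dr\otimes\mathbb P)$, we have $H'\to H$ in $L^2(\lambda)$. This is clear for bounded continuous $H$, and it extends by density since $H\mapsto H'$ is an isometry. In particular, $b'\to b$, $\sigma'\to\sigma$ and $\lambda(A\setminus A')\to0$.

We have $X'=x+\int_t^\cdot b'\,dr+\int_t^\cdot\sigma'^\top dW^\varepsilon$. Set
$$
D:=X-X',\qquad M:=(X+X')/2.
$$
Then $d\langle D\rangle=\delta\,dr$ and $d\langle M\rangle=\zeta\,dr$, where
$$
\delta=\cos(\varepsilon)|\sigma-\sigma'|^2+(1-\cos\varepsilon)\big(|\sigma|^2+|\sigma'|^2\big),\qquad
\zeta=\tfrac14\big(|\sigma|^2+|\sigma'|^2+2\cos(\varepsilon)\,\sigma^\top\sigma'\big).
$$
These processes are uniformly bounded, with $\delta\to0$ and $\zeta\to|\sigma|^2$ in $L^1(\lambda)$. By Doob's inequality, $\mathbb E\sup_r|D_r|\to0$.

*Step 1. We have $D\ne0$ $\lambda$-a.e., and*
$$
\int_A\frac{|\beta(X)-\beta(X')|}{\rho(|D|)}\,d\lambda\to0. \tag{2.3}
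$$

Since $\delta>0$, the first claim follows from (2.2) with $f=\mathbf 1_{\{0\}}$. Since $\delta\ge|\sigma-\sigma'|^2/2$, the same estimate gives, for all $h>0$,
$$
\int\frac{|\sigma-\sigma'|^2}{\rho(|D|)^2}\,\mathbf 1_{\{|D|\le h\}}\,d\lambda\le C\int_0^h\rho(y)^{-2}\,dy.
$$
The right-hand side tends to zero with $h$ because (YW) fails, and $\lambda(|D|>h)\to0$ for fixed $h$. Hence $|\sigma-\sigma'|/\rho(|D|)\to0$ in $\lambda$-measure.

On $A\cap A'$, we have $|\beta(X)-\beta(X')|\le C|\sigma-\sigma'|$. Thus the integrand in (2.3) tends to zero in measure on $A$. It is bounded by (2.1), and the claim follows.

*Step 2. Let $\chi\in C^2_c(\mathbb R\setminus\{0\})$, let $\xi\neq0$ and let $(c_k)_{k\geq 0}$ be a bounded sequence. Then*
$$
\int_A S\,d\lambda\to0,\qquad\text{where }S:=\sum_{k\ge0}c_k\,\chi(2^kD)\cos(2^k\xi M). \tag{2.4}
$$

In words, $M$ is equidistributed at the scale $|D|$, however small that scale is. To prove this, consider
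$$
\Phi_K(z,y):=\sum_{k=0}^K4^{-k}c_k\,\chi(2^ky)\cos(2^k\xi z).
$$
For each $y$, the number of $k$ with $2^ky\in\operatorname{supp}\chi$ is bounded by a constant, and these $k$ satisfy $2^{-k}\le C|y|$. Therefore $S$ is uniformly bounded and, uniformly in $K$,
$$
|\Phi_K|+|\nabla\Phi_K|\le C|y|,\qquad|\nabla^2\Phi_K|\le C.
$$
Moreover, $\partial_{zz}\Phi_K(M,D)\to-\xi^2S$ pointwise as $K\to\infty$.

Let $t\le r_1<r_2\le T$, and let $G$ be a bounded $\mathcal F_{r_1}$-measurable function of $W$. We apply Itô's formula to $\Phi_K(M,D)$ on $[r_1,r_2]$, multiply by $G$ and take expectations. The boundary and drift terms are bounded by $C\,\mathbb E\sup|D|$. The terms involving $\partial_{zy}\Phi_K$ and $\partial_{yy}\Phi_K$ are bounded by $C\int\sqrt\delta\,d\lambda$, since $|d\langle M,D\rangle|\le\sqrt{\zeta\delta}\,dr$. Letting $K\to\infty$, we obtain
$$
\Big|\mathbb E\Big[G\int_{r_1}^{r_2}S\,\zeta\,dr\Big]\Big|\le C\Big(\mathbb E\sup_r|D_r|+\int\sqrt\delta\,d\lambda\Big)\to0.
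$$
Hence $\int H S|\sigma|^2\,d\lambda\to0$ for every bounded elementary $\mathbb F$-adapted process $H$. As $S$ is uniformly bounded, this extends by $L^1$-density to all bounded $\mathbb F$-progressive $H$. The choice $H=\mathbf 1_A|\sigma|^{-2}$ gives (2.4).

*Step 3. We have $\lambda(A)=0$.*

Fix $\chi\in C_c^2(\mathbb R\setminus\{0\})$ with values in $[0,1]$, equal to $1$ on $\{1\le|y|\le2\}$ and supported in $\{1/2\le|y|\le4\}$. Set
$$
P:=\sum_{k\ge0}\rho_k^{-1}\chi(2^kD)\sin(2^{k-1}D)\sin(2^kM).
$$
At most four terms are nonzero, and for these $\rho(|D|)\le4\rho_k$. Thus $|P|\le C/\rho(|D|)$, and (2.3) yields
$$
\int_A\big(\beta(X')-\beta(X)\big)P\,d\lambda\to0. \tag{2.5}
$$
On the other hand,
$$
\beta(X')-\beta(X)=2\sum_{j\ge0}\rho_j\sin(2^{j-1}D)\sin(2^jM).
$$
Writing $j=k+l$, we see that the integrand in (2.5) equals $\sum_{l\in\mathbb Z}T_l$, where
$$
T_l:=\sum_{k\ge\max(0,-l)}\frac{\rho_{k+l}}{\rho_k}\,\chi_l(2^kD)\Big[\cos\big(2^k(2^l-1)M\big)-\cos\big(2^k(2^l+1)M\big)\Big]
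$$
and $\chi_l(y):=\chi(y)\sin(y/2)\sin(2^{l-1}y)$.

For $l\ge0$, we have $\rho_{k+l}/\rho_k\le2^{-\eta l}$. For $l<0$, we have $\rho_{k+l}/\rho_k\le2^{(1-\eta)|l|}$ and $|\chi_l|\le2^{1-|l|}$. Hence $|T_l|\le C2^{-\eta|l|}$, and we may pass to the limit term by term.

Step 2 applies to each cosine in each $T_l$, except for the first cosine in $T_0$, which equals one. Therefore (2.5) becomes
$$
\int_A\sum_{k\ge0}\chi(2^kD)\sin^2(2^{k-1}D)\,d\lambda\to0.
$$
If $0<|D|\le1$, there is a $k\ge0$ with $1\le2^k|D|\le2$, so the integrand is at least $\sin^2(1/2)$. Since $D\ne0$ a.e. and $\lambda(|D|>1)\to0$, we conclude that $\lambda(A)=0$. ∎

## 3. The PDE in the regular case

### 3.1. Setup

Let $V$ be a compact subset of a Euclidean space. The coefficients $\mu:\mathbb R\times V\to\mathbb R$ and $\sigma:\mathbb R\times V\to\mathbb R^d$ are bounded, continuous, and Lipschitz in $x$ uniformly in $v$. We assume that
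$$
a:=|\sigma|^2\ge\underline a>0.
$$
Let $\mathcal V$ be the set of $V$-valued $\mathbb F$-progressive processes. For $\nu\in\mathcal V$, we denote by $X=X^\nu_{t,x}$ the solution of the first equation in (1.1), with $X=x$ on $[0,t]$.

An *observable strategy* is a map $\vartheta:[0,T]\times C([0,T];\mathbb R)\to[-1,1]$ that is progressively measurable for the raw canonical filtration. The associated wealth is $Y=y+\int_t^\cdot\vartheta_r(X)\,dX_r$. The claim $g$ is bounded and continuous. The function $\Psi:\mathbb R\to\mathbb R$ is $C^1$, concave, strictly increasing and of polynomial growth. For $p\in\Psi(\mathbb R)$, we consider three prices.

- $\gamma(t,x,p)$ is the infimum of those $y$ for which some observable strategy satisfies (1.2) for all $\nu\in\mathcal V$.
- $\gamma^{w}(t,x,p)$ is defined in the same way, but (1.2) must hold on every filtered probability space carrying a $d$-dimensional Brownian motion, for every progressive $V$-valued control. Thus $\gamma\le\gamma^w$.
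- $\gamma^{i}(t,x,p)$ is the price for the informed investor of [2], who uses nonanticipating maps from $\mathcal V$ to $[-1,1]$-valued progressive processes.

The controlled generators of $(X,Y)$ are
$$
\mathcal L^{u,v}=\mu(x,v)(\partial_x+u\partial_y)+\tfrac12a(x,v)(\partial_x+u\partial_y)^2. \tag{3.1}
$$

The variance is observable: there is a raw-progressive functional $\hat a$ such that, for every control on every such space,
$$
\hat a_r(X)=a(X_r,\nu_r)\qquad dr\otimes\mathbb P\text{-a.e. on }[t,T]\times\Omega. \tag{3.2}
$$
Indeed, the sums of squared increments along the $k$th dyadic partition approximate $\langle X\rangle$ uniformly in time, with mean square error $O(2^{-k})$, hence almost surely. We take the upper limit of these sums, and then the upper limit of its left difference quotients with step $1/n$.

### 3.2. The equation

Let $\mathcal C(x)$ be the set of pairs $(b,\alpha)$ for which there exist $v,v'\in V$ with
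$$
a(x,v)=a(x,v')=\alpha,\qquad\mu(x,v)\le b\le\mu(x,v').
$$
Since $V$ is compact, the graph of $\mathcal C$ is closed. The order of play described in the Introduction leads, for $\Psi(y)=y$, to the Hamiltonian
$$
\mathcal H(x,q,\Gamma):=\max_{(b,\alpha)\in\mathcal C(x)}\big\{bq-|b|+\tfrac12\alpha\Gamma\big\}.
$$

This function may be discontinuous in $x$, so we define a solution by approximation. Let $R\subset\mathbb R\times[\underline a,\infty)$ be a compact rectangle containing all the sets $\mathcal C(x)$. Let $\psi:\mathbb R^3\to[0,1]$ be smooth, have bounded derivatives, and vanish exactly on the graph of $\mathcal C$. We choose $R$ and $\psi$ in terms of $\mathcal C$ alone. Then
$$
\mathcal H_n(x,q,\Gamma):=\max_{(b,\alpha)\in R}\big\{bq-|b|+\tfrac12\alpha\Gamma-n\psi(x,b,\alpha)\big\}
$$
decreases pointwise to $\mathcal H$.

**Lemma 3.1.** *Let $g\in C^3_b(\mathbb R)$. The problem*
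$$
\partial_t\pi_n+\mathcal H_n(x,\partial_x\pi_n,\partial_{xx}\pi_n)=0,\qquad\pi_n(T,\cdot)=g,
$$
*has a unique solution $\pi_n\in C_b^{1,2}([0,T]\times\mathbb R)$. The functions $\pi_n$, $\partial_t\pi_n$, $\partial_x\pi_n$ and $\partial_{xx}\pi_n$ are bounded by a constant $C_0$ independent of $n$, and $\pi_n$ decreases to a Lipschitz function $\pi$.*

*Proof.* We use Krylov's theorem [4, Theorem IV.4.2]. It provides a unique $C_b^{1,2}$ solution of a uniformly parabolic Bellman equation with compact control set, terminal condition in $C_b^3$, and time-independent data that are continuous and bounded together with their first two $x$-derivatives. Monotonicity in $n$ follows by comparison.

We have $|\mathcal H_n(x,q,\Gamma)|\le C(1+|q|+|\Gamma|)$ uniformly in $n$, so comparison gives $|\pi_n(t,\cdot)-g|\le C(T-t)$. Comparing $\pi_n$ with its translates in time yields $|\partial_t\pi_n|\le C$. Since
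$$
|\mathcal H_n(x,q,\Gamma)-\mathcal H_n(x,q,0)|\ge\tfrac12\underline a|\Gamma|,
$$
the equation implies $|\partial_{xx}\pi_n|\le C(1+|\partial_x\pi_n|)$. The inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ now gives the remaining bounds. ∎

The next condition says that the adverse player can keep the drift concealed while the asset moves.

**Assumption (S).** There is a closed Lebesgue nullset $N\subset\mathbb R$ with the following property. For all $x_0\notin N$ and $(b,\alpha)\in\mathcal C(x_0)$, there exist an open interval $I\ni x_0$ and Borel maps $v_-,v_+:I\to V$ such that:

(S1) $a(x,v_-(x))=a(x,v_+(x))$ for $x\in I$, and the common value at $x_0$ is $\alpha$.

(S2) $\mu(x_0,v_-(x_0))\le b\le\mu(x_0,v_+(x_0))$.

(S3) The maps $x\mapsto\mu(x,v_\pm(x))$ are Lipschitz, and the maps $x\mapsto\sigma(x,v_\pm(x))$ have a nondecreasing modulus of continuity satisfying (YW).

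We call $(v_-,v_+)$ a *section*. Note that (S3) involves $\sigma$ itself and not only $a$.

**Theorem 3.2.** *Let $\Psi(y)=y$ and $g\in C_b^3(\mathbb R)$, and let Assumption* (S) *hold. Then*
$$
\gamma(t,x,p)=\gamma^w(t,x,p)=p+\pi(t,x).
$$
*In particular, the price is the same for all models that satisfy* (S) *and have the same generators. Moreover, $\pi(T,\cdot)=g$, and $\pi$ is a viscosity solution of*
$$
-\partial_t\varphi-\mathcal H(x,\partial_x\varphi,\partial_{xx}\varphi)=0\qquad\text{on }(0,T)\times(\mathbb R\setminus N). \tag{3.3}
$$

Before the proof, we record when the assumption is automatic.

**Proposition 3.3.** *Assumption* (S) *holds in each of the following cases.*

(i) *The coefficients do not depend on $x$.*

(ii) *All the sets $\{\mu(x,v):v\in V,\ a(x,v)=\alpha\}$ are convex.*

(iii) *The set $V$ is semianalytic, and $\mu,\sigma$ are real-analytic near $\mathbb R\times V$.*

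*Proof.* In case (i), constant sections suffice. In case (ii), we can take constant sections with $v_-=v_+$.

In case (iii), the set
$$
\{(x,v,v')\in[-k,k]\times V\times V:\ a(x,v)=a(x,v')\}
$$
is compact and semianalytic for each integer $k\ge1$. By the cell decomposition theorem [12, 4.2], it is a finite union of $C^1$ cells, with $x$ as the first coordinate. Each cell projects onto a point or an open interval of the $x$-axis. Let $N$ collect, for every $k$, those of these points that satisfy $k-1\le|x|\le k$. This set is locally finite.

A bounded cell over an interval is obtained by successively taking graphs of $C^1$ functions or bands between two such functions. By following each graph, and keeping the relative position in each band, we obtain a $C^1$ section through any given point of the cell. After shrinking $I$, it satisfies (S1)–(S3). ∎

### 3.3. Proof of Theorem 3.2

Fix $(t,x)$ and set
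$$
L_n(r,z,u,v):=\partial_t\pi_n(r,z)+\mu(z,v)\big(\partial_x\pi_n(r,z)-u\big)+\tfrac12a(z,v)\,\partial_{xx}\pi_n(r,z).
$$
These functions are bounded uniformly in $n$. Itô's formula gives, for every observable strategy and every control,
$$
\mathbb E\big[Y_T-g(X_T)\,\big|\,\mathcal F_t\big]=y-\pi_n(t,x)-\mathbb E\Big[\int_t^TL_n\big(r,X_r,\vartheta_r(X),\nu_r\big)\,dr\,\Big|\,\mathcal F_t\Big]. \tag{3.4}
$$

*Step 1. We have $\gamma^w\le p+\pi$.*

For a variance $\alpha$ attainable at $z$, let $\underline b$ and $\overline b$ be the minimum and maximum of $\mu(z,v)$ over $\{v:a(z,v)=\alpha\}$. They are semicontinuous in $(z,\alpha)$, hence Borel. Define
$$
\hat u(z,\alpha,q):=\begin{cases}1,&\underline b>0,\\-1,&\overline b<0,\\(-1)\vee q\wedge1,&\text{otherwise,}\end{cases}
$$
and set $\hat u:=0$ if $\alpha$ is not attainable. In each of the three cases,
$$
\max_{b\in[\underline b,\overline b]}b\,(q-\hat u)=\max_{b\in[\underline b,\overline b]}(bq-|b|).
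$$
By (3.2), the observable strategy $\vartheta_r(\xi):=\hat u\big(\xi_r,\hat a_r(\xi),\partial_x\pi_n(r,\xi_r)\big)$ therefore satisfies, for every control,
$$
L_n\big(r,X_r,\vartheta_r(X),\nu_r\big)\le(\partial_t\pi_n+\mathcal H)(r,X_r)\le(\partial_t\pi_n+\mathcal H_n)(r,X_r)=0\quad\text{a.e.}
$$
Here the Hamiltonians are evaluated at the derivatives of $\pi_n$. Now (3.4) yields $\gamma^w\le p+\pi_n$, and we let $n\to\infty$.

*Step 2. We have $\mathcal H_n\to\mathcal H$ locally uniformly on $(\mathbb R\setminus N)\times\mathbb R^2$, and $\pi$ solves* (3.3).

The function $\mathcal H$ is upper semicontinuous because the graph of $\mathcal C$ is closed. By (S), each point of $\mathcal C(x_0)$ with $x_0\notin N$ lies on a continuous local selection of $\mathcal C$, so $\mathcal H$ is also lower semicontinuous off $N$. Dini's theorem gives the first claim. The second follows from the stability of viscosity solutions.

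It remains to show that every observable strategy $\vartheta$ satisfies
$$
\inf_{\nu\in\mathcal V}\mathbb E\big[Y_T-g(X_T)\big]\le y-\pi(t,x). \tag{3.5}
$$
This implies $\gamma\ge p+\pi$ and completes the proof. We fix $\vartheta$ and $\varepsilon>0$.

*Step 3. There exist $n$ and raw-progressive $V$-valued functionals $\mathsf v^-,\mathsf v^+$ such that*
$$
a^*_r(\xi):=a(\xi_r,\mathsf v^-_r(\xi))=a(\xi_r,\mathsf v^+_r(\xi))\qquad\text{for all }(r,\xi),
$$
*and such that, for all $\nu\in\mathcal V$,*
$$
\mathbb E\int_t^T\mathbf 1\Big\{\max_\pm L_n\big(r,X_r,\vartheta_r(X),\mathsf v^\pm_r(X)\big)<-2\varepsilon\Big\}\,dr\le2\varepsilon. \tag{3.6}
$$

By (2.2), the bound $a\ge\underline a$ and the uniform tightness of $\sup_r|X_r|$, there is a compact set $K_0\subset\mathbb R\setminus N$ such that
$$
\mathbb E\int_t^T\mathbf 1_{\{X_r\notin K_0\}}\,dr\le\varepsilon\qquad\text{for all }\nu.
$$
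Choose $\delta_0>0$ so that the closed $\delta_0$-neighborhood $K$ of $K_0$ is disjoint from $N$. By Step 2, we can fix $n$ with $\mathcal H_n\le\mathcal H+\varepsilon$ on $K\times[-C_0,C_0]^2$.

Given $(r_0,x_0)\in[t,T]\times K$, let $(b,\alpha)$ attain the maximum in $\mathcal H$ at $x_0$ and the derivatives of $\pi_n$ at $(r_0,x_0)$. Take a corresponding section. By (S1), (S2) and the inequality $b(q-u)\ge bq-|b|$,
$$
\min_{|u|\le1}\max_\pm L_n\big(r,z,u,v_\pm(z)\big)\ge-2\varepsilon \tag{3.7}
$$
holds at $(r,z)=(r_0,x_0)$, even with $-\varepsilon$ on the right. By (S3), it holds in a neighborhood of that point.

Compactness now provides finitely many sections $v^j_\pm$, a number $\delta_1\in(0,\delta_0]$ and a Borel map $j(r_0,x_0)$ on $[t,T]\times K$ with the following property: the section with index $j(r_0,x_0)$ is defined and satisfies (3.7) whenever $|r-r_0|\le\delta_1$ and $|z-x_0|\le\delta_1$.

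Take a partition $(t_i)$ of $[t,T]$ with mesh $h\le\delta_1$, and fix $v_0\in V$. Call $r\in[t_i,t_{i+1})$ *active* for the path $\xi$ if
$$
\xi_{t_i}\in K\qquad\text{and}\qquad\sup_{t_i\le s\le r}|\xi_s-\xi_{t_i}|<\delta_1.
$$
Set $\mathsf v^\pm_r(\xi):=v_\pm^{j(t_i,\xi_{t_i})}(\xi_r)$ at active times, and $\mathsf v^\pm_r(\xi):=v_0$ otherwise. The two variances agree by (S1).

If $r\in[t_i,t_{i+1})$ is not active, then either $\xi_r\notin K_0$, or $\xi$ has moved by at least $\delta_1$ during $[t_i,r]$. The expected inactive time is thus at most $\varepsilon+Ch/\delta_1^2$, uniformly in $\nu$. For small $h$, (3.6) follows from (3.7).

*Step 4. Inequality* (3.5) *holds.*

Let $s_r(\xi)\in\{-,+\}$ be the sign that maximizes $L_n(r,\xi_r,\vartheta_r(\xi),\mathsf v^\pm_r(\xi))$, with $+$ in case of a tie. The equation driven by the feedback $\mathsf v^{s}$ need not have a strong solution, so we approximate $s$. Call a sign functional $s'$ *elementary* if it is constant on the cells of a deterministic partition and determined at their left endpoints.

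For elementary $s'$, there is a $\nu\in\mathcal V$ with $\nu_r=\mathsf v^{s'_r(X)}_r(X)$, where $X=X^\nu_{t,x}$. Indeed, the equation can be solved successively on finitely many stochastic intervals. On each of them, its coefficients are those of a fixed section or of the constant control $v_0$, and the choice is known at the left endpoint. A strong solution exists on each interval by (S3) and the Yamada–Watanabe theorem [13]. That theorem gives strong existence and pathwise uniqueness for a scalar equation with bounded coefficients, Lipschitz drift, and a diffusion coefficient whose modulus $\varpi$ satisfies (YW). The dimension of $W$ plays no role, as the proof only uses $d\langle X-\tilde X\rangle\le\varpi(|X-\tilde X|)^2dr$ for two solutions.

Next, we remove the drift by the change of measure with density
$$
\mathcal E\Big(-\int_t^\cdot(\mu/a)(X,\nu)\,\sigma(X,\nu)^\top dW\Big)_T.
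$$
Then $X$ becomes a martingale with $d\langle X\rangle=a^*_r(X)\,dr$. This property determines its law $\mathbb Q$. Indeed, on the active and on the inactive part of each $[t_i,t_{i+1})$, the process is, conditionally on the past, a stopped one-dimensional driftless diffusion. Its variance is a continuous function bounded away from zero, so its law is unique by time change. In particular, $\mathbb Q$ does not depend on $s'$.

As the Girsanov kernel is bounded independently of $s'$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\int_t^T\mathbf 1_{\{s'_r(X)\ne s_r(X)\}}\,dr\le C\Big(\mathbb E^{\mathbb Q}\int_t^T\mathbf 1_{\{s'_r\ne s_r\}}\,dr\Big)^{1/2}.
$$
Elementary functionals are dense among progressive ones in $dr\otimes\mathbb Q$-measure, so we can choose $s'$ such that the right-hand side is at most $\varepsilon$.

For the corresponding $\nu$, (3.6) shows that the integrand in (3.4) is at least $-2\varepsilon$ outside a set of $dr\otimes\mathbb P$-measure $3\varepsilon$. Since $L_n$ is bounded uniformly in $n$, and $\pi_n\ge\pi$, we obtain
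$$
\mathbb E[Y_T-g(X_T)]\le y-\pi(t,x)+C\varepsilon
$$
with $C$ independent of $\varepsilon$. This proves (3.5). ∎

## 4. A hedging problem without a dynamic programming equation

### 4.1. The example

Let $d=2$ and $V=[-1,1]\times\{-1,1\}$. Fix a regular modulus $\rho$ and the associated function $\beta$. The graph of $\beta$ is closed in the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Hence there is a $C^\infty$ function $\phi:\mathbb R^2\to[0,1]$, $2\pi$-periodic in the first variable, such that
$$
\phi(x,v_1)=0\iff v_1=\beta(x).
$$
For $\kappa\in[0,1]$ and $v=(v_1,v_2)\in V$, we set
$$
\mu(x,v):=v_2,\qquad\sigma^\kappa(x,v):=\big(2+v_2\,\phi(x,v_1)\big)\begin{pmatrix}\cos(\kappa v_1)\\ \sin(\kappa v_1)\end{pmatrix}. \tag{4.1}
$$
The coefficients are smooth with bounded derivatives, and $1\le|\sigma^\kappa|\le3$. They satisfy the assumptions of [2, Section 3.3], with a two-dimensional state $(X,Y)$.

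The generators (3.1) do not depend on $\kappa$, and $\sigma^\kappa\to\sigma^0$ uniformly with all derivatives as $\kappa\to0$. A volatility above $2$ reveals a positive drift, and a volatility below $2$ reveals a negative one. We add the subscript $\kappa$ to the prices.

**Theorem 4.1.** *Consider the model* (4.1) *with $g=0$, and let $t<T$.*

(i) *If $\kappa=0$ or $\rho$ satisfies* (YW), *then $\gamma_\kappa(t,x,p)=\Psi^{-1}(p)$.*

(ii) *If $\kappa>0$ and $\rho$ violates* (YW), *there is an observable strategy $\vartheta^*$ such that*
$$
\vartheta^*_r(X)=\mu(X_r,\nu_r)\qquad dr\otimes\mathbb P\text{-a.e. on }[t,T]\times\Omega,\quad\text{for all }\nu\in\mathcal V.
$$
*Moreover, $\gamma_\kappa(t,x,p)<\Psi^{-1}(p)$. For $\Psi(y)=y$,*
$$
\gamma_\kappa(t,x,p)=\gamma^i_\kappa(t,x,p)=p-(T-t).
$$

(iii) *In all cases, $\gamma^w_\kappa(t,x,p)=\Psi^{-1}(p)$.*

The consequence for dynamic programming equations is immediate.

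**Corollary 4.2.** *Let $\Psi(y)=y$ and $g=0$, and let $\rho$ violate* (YW). *The models with $\kappa=0$ and $\kappa=1$ have the same generators and the same terminal condition. Nevertheless:*

(i) *There is no function $G$ such that the smooth functions $\gamma_0$ and $\gamma_1$ both solve*
$$
-\partial_t\varphi+G(x,\varphi,D\varphi,D^2\varphi)=0.
$$

(ii) *Any pair of viscosity inequalities for which $\gamma_0$ is a subsolution and $\gamma_1$ is a supersolution violates the comparison principle.*

(iii) *The conclusion of Theorem 3.2 fails if* (S3) *is relaxed so as to allow constant multiples of the modulus $\rho$.*

*Proof.* We have $\gamma_0=p$ and $\gamma_1=p-(T-t)$. In (i), the value of $G$ at $(x,y,(0,1),0)$ would have to be both $0$ and $1$. For (ii), note that $\gamma_0=\gamma_1$ at $T$, while $\gamma_0>\gamma_1$ before $T$. For (iii), Step 1 below shows that the model with $\kappa=1$ satisfies the relaxed assumption and has $\pi=0$. ∎

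### 4.2. Proof of Theorem 4.1

*Step 1. Assertion* (i) *holds.*

We verify (S) with $N=\emptyset$. Let $(b,\alpha)\in\mathcal C(x_0)$, and let $v,v'$ be as in the definition of $\mathcal C$. If $v_2=v_2'$, then $b=v_2$, and the constant section $v_\pm\equiv v$ will do. Otherwise,
$$
2-\phi(x_0,v_1)=2+\phi(x_0,v_1'),
$$
which forces $\alpha=4$. We then take $v_\pm(z):=(\beta(z),\pm1)$. Along this section, the drifts are $\pm1$ and
$$
\sigma^\kappa(z,v_\pm(z))=2\big(\cos(\kappa\beta(z)),\ \sin(\kappa\beta(z))\big)^\top.
$$
This map is constant if $\kappa=0$, and it has modulus $C\rho$ in general by (2.1). Thus (S) holds under the hypothesis of (i).

For every $\kappa$ and $\rho$, we have $(0,4)\in\mathcal C(z)$ for all $z$. Hence $\mathcal H_n(z,0,0)=0$, so that $\pi_n=\pi=0$. By (3.5), every observable strategy satisfies
$$
\inf_{\nu\in\mathcal V}\mathbb E[Y_T]\le y. \tag{4.2}
$$
If (1.2) holds, Jensen's inequality therefore gives $p\le\Psi(y)$. Conversely, $\vartheta=0$ is successful for $y=\Psi^{-1}(p)$.

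*Step 2. Assertion* (ii) *holds.*

Fix $\nu=(\nu^1,\nu^2)\in\mathcal V$ and write $\sigma_r:=\sigma^\kappa(X_r,\nu_r)$. Since $0<\kappa\le1$, there is a Lipschitz function $F:\mathbb R^2\to\mathbb R$ with
$$
F\big(2\cos(\kappa s),2\sin(\kappa s)\big)=s\qquad\text{for }s\in[-1,1].
$$
On the set $\{\phi(X_r,\nu^1_r)=0\}$, we have $F(\sigma_r)=\nu^1_r=\beta(X_r)$. By Theorem 2.1, this set is null. Thus $|\sigma_r|-2=\nu_r^2\,\phi(X_r,\nu_r^1)$ is a.e. nonzero and has the sign of $\nu^2_r$. In view of (3.2), the strategy
$$
\vartheta^*:=\operatorname{sgn}(\hat a-4)
$$
coincides with the drift.

The gain $Z:=\int_t^T\vartheta^*_r(X)\,dX_r$ satisfies $\mathbb E[Z|\mathcal F_t]=T-t$ for all $\nu$. The informed investor achieves the same with the position $\nu^2$. No position process with values in $[-1,1]$ has a larger conditional expected gain, since $|\mu|=1$. This proves the formula for $\Psi(y)=y$.

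For general $\Psi$, let $y_0:=\Psi^{-1}(p)$ and use the strategy $c\,\vartheta^*$ with $0<c\le1$. By concavity,
$$
\Psi(y+cZ)\ge\Psi(y)+cZ\,\Psi'(y+cZ).
$$
The derivative $\Psi'$ is continuous, positive and of polynomial growth. The conditional moments of $Z$ of all orders are bounded uniformly in $\nu$. Hence, for small $c$,
$$
\mathbb E\big[Z\,\Psi'(y+cZ)\,\big|\,\mathcal F_t\big]\ge\tfrac12(T-t)\Psi'(y_0)\qquad\text{for all }\nu\text{ and }|y-y_0|\le c.
$$
It follows that (1.2) holds for some $y<y_0$.

*Step 3. Assertion* (iii) *holds.*

Let $\nu\in\mathcal V$, and let $X$ be the corresponding asset in the model with $\kappa=0$. Denote by $O_r$ the rotation through the angle $\kappa\nu^1_r$. By Lévy's theorem, $\bar W:=\int_0^\cdot O_r\,dW_r$ is an $\mathbb F$-Brownian motion, and
$$
\sigma^\kappa(X,\nu)^\top d\bar W=\sigma^0(X,\nu)^\top dW.
$$
Thus $X$ is also an admissible asset for the weak formulation of the model with parameter $\kappa$. Therefore $\gamma^w_\kappa\ge\gamma_0=\Psi^{-1}(p)$, and $\vartheta=0$ gives equality. ∎

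### 4.3. Variants

**Remark 4.3.** Neither hypothesis in Proposition 3.3(iii) can be dropped. In (4.1), the set $V$ is semialgebraic and the coefficients are $C^\infty$. To obtain analytic coefficients, replace $V$ by the compact set
$$
\{(\beta(v_3),v_2,v_3):\ v_2=\pm1,\ 0\le v_3\le2\pi\},
$$
and replace $\phi$ by $\sin^2((x-v_3)/2)$. This function vanishes only if $v_1=\beta(x)$, and the proof of Theorem 4.1 carries over, using the section $v_3=x$ modulo $2\pi$.

**Remark 4.4.** Choosing the symmetric square root does not remove the difficulty. Add a second asset that is observed but not traded, and has zero drift. With $s=2+v_2\phi(x_1,v_1)$, use the volatility matrix
$$
\begin{pmatrix}s\cos v_1&s\sin v_1\\ s\sin v_1&5\end{pmatrix},
$$
which is symmetric and uniformly positive definite. Let $\Psi(y)=y$ and $g=0$, and let $\rho$ violate (YW). The first asset is the one in (4.1) with $\kappa=1$, so the price is $p-(T-t)$ by Step 2 above.

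In the weak formulation, the price is $p$. Indeed, given a strategy $\vartheta$, take a weak solution of the driftless equation with $v_1=\beta(X^1)$, whose coefficients are bounded and continuous. Then use Girsanov's theorem to add the drift $v_2=-1$ on $\{\vartheta\ge0\}$ and $v_2=1$ elsewhere. The expected gain is nonpositive.

**Remark 4.5.** By Proposition 3.3, a counterexample to the conclusion of Theorem 3.2 needs both state dependence and a nonconvex set of drifts for some variance. Neither feature is present in the rectangular uncertainty set of [2, Section 4], and we do not contradict the formula obtained there. We leave open whether $\gamma<\gamma^w$ can occur for one asset driven by a single Brownian motion, and whether Theorem 3.2 extends to nonlinear $\Psi$.
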